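# The Contribution of Weak Clients Expires: Exact Limits of Partial Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise partial training lets weak clients join Federated Learning (FL) by updating only the output-side layers. Its convergence bound contains a bias term, yet in experiments it is often almost as accurate as full training. A natural explanation is that expressive output-side layers, trained on everyone's data, compensate for the biased input side. We prove that this compensation can expire, whatever the width, depth and activations of the network and however its output side is trained. For networks with a dense first layer, we give an exact formula for the best time-averaged excess risk at every training horizon. It has two sharp consequences. When clients differ slightly in the input directions that determine their labels, weak clients remove asymptotically none of the resulting error in the long run. When clients are identically distributed, unlimited weak-client data do not beat the parametric rate at which the strong clients alone estimate those directions. We also show that wide two-layer polynomial networks first reach almost the all-client optimum, and keep it for a time of order width divided by heterogeneity.

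## 1 Introduction

Many devices that hold useful data cannot backpropagate through a whole network. EmbracingFL, introduced by Lee et al. [1], includes them in federated averaging [2] by splitting the model. Strong clients train every layer, and weak clients train the last few. The analysis in [1] bounds the time-averaged squared gradient up to a term proportional to $1/s$, where $s$ is the number of strong clients. The experiments often show little trace of this term.

There is a good reason to expect the bias to vanish in large networks. If the input-side layers lose no information, a rich output side can represent the optimal predictor on top of them. It is also trained on the right distribution. Worst-case bounds for biased gradients do not address this possibility. We therefore ask:

*"If the output-side layers are arbitrarily powerful, how much of what the weak clients know can the model keep?"*

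The answer comes from a constraint on the first layer. While the output side holds the model away from the strong clients' optimum, those clients keep updating the first weight matrix $W$. The resulting change in $W^\top W$ depends only on the function that the network computes. The output side can undo the motion of $W$, but it cannot stop $W^\top W$ from becoming singular unless it changes that function.

We show that this is the only architecture-independent obstruction, and we compute its cost exactly (Theorem 1). For data with a density, the long-run error floor is the largest increase in optimal risk over a finite-dimensional family of tilted distributions. The horizon beyond which the all-client optimum cannot be sustained is the solution of an eigenvalue problem (Corollary 1).

We then consider targets that depend on $k$ linear features of a $d$-dimensional input. To leading order, weak clients cannot correct the strong clients' features at all (Theorem 2). With $n$ strong-client samples and noise variance $\nu^2$, the long-run excess risk of smooth networks is asymptotically at least $\nu^2k(d-k)/n$, even with unlimited weak-client data (Theorem 3).

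Short runs can behave quite differently. For a two-layer polynomial network of width $h$, the EmbracingFL flow reduces the strong-only error by a factor of order at least $h^4$, and later loses essentially all of this gain (Theorem 4).

## 2 Related Work

**Partial Model Training** – HeteroFL [3] and FjORD [4] give weak clients narrower models. EmbracingFL [1] and TimelyFL [5] give them the output-side layers, and FeDepth [6] skips input-side blocks that do not fit in memory. FedPLT [7] studies other assignments of partial layers. Our results concern any scheme in which a fixed subset of clients trains a dense first layer by gradient descent.

**Biased Gradients** – Error floors for biased gradient oracles are well studied [8, 9]. The lower bounds in that setting choose a worst-case objective. Here the data distribution is fixed, and the bound holds even for the most favorable network and output-side training rule.

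**Layer-Wise Training Dynamics** – The evolution of $W^\top W$ is the calculation behind the balancedness laws of deep networks [10, 11]. Its stationary form under weight decay is the features-at-convergence theorem [12]. Mousavi-Hosseini et al. [13] use Gaussian integration by parts to show that weight decay drives the first layer of a two-layer network into the target's index subspace. These are the closest technical precedents. They train the layers on a common distribution, whereas we let the later layers oppose the first.

Using a nonnegative storage function to bound time averages goes back to Willems [14]. See [15] for a related duality theorem. The proof of Theorem 4 is a lazy-training argument in the style of [16].

## 3 Partial Training Framework

### 3.1 Layer-wise Partial Training with an Arbitrary Output Side

Client $i\in\{1,\dots,m\}$ has a distribution $\pi_i$ over inputs $x\in\mathbb R^d$ and labels $y$. Let $\pi$ be the average over all clients and $\pi_S$ the average over the $s$ strong clients. Theorem 1 uses no relation between these two distributions.

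The loss $\ell(\cdot,y)$ is nonnegative and $C^1$, and we write $\ell_f(x,y)=\ell(f(x),y)$. Let $\mathcal F$ be a class of $C^1$ predictors $f:\mathbb R^d\to\mathbb R^c$ for which $\ell_f$ and $|x||\nabla_x\ell_f|$ are integrable under $\pi$ and $\pi_S$. The excess risk is

$$\mathcal E(f)=\mathbb E_\pi\ell_f-\inf_{f'\in\mathcal F}\mathbb E_\pi\ell_{f'}.$$

**Runs** – A *run* is a family of predictors $f_t(x)=g_t(W_tx)$ in $\mathcal F$. Each $g_t$ is $C^1$, the map $t\mapsto\mathcal E(f_t)$ is measurable, and $W_t\in\mathbb R^{h\times d}$ is absolutely continuous with

$$\dot W_t=-\mathbb E_{\pi_S}\Big[\nabla_u\ell(g_t(u),y)\big|_{u=W_tx}\;x^\top\Big]\quad\text{for almost every }t.\tag{1}$$

Thus the first layer follows the strong clients' gradient. The map $g_t$ contains all biases and all later layers, and its evolution is unrestricted. It may even be chosen with full knowledge of $\pi$. For a network with a dense first layer, the small-step limit of EmbracingFL is a run, wherever the model is cut.

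As in [1], we measure performance by a time average:

$$\bar{\mathcal E}_T=\frac1T\int_0^T\mathcal E(f_t)\,dt.$$

If the excess risk converges, this average has the same limit.

### 3.2 The Budget of the First Layer

Define

$$G(f)=\mathbb E_{\pi_S}[\nabla_x\ell_f\,x^\top],\qquad M(f)=\tfrac12\big(G(f)+G(f)^\top\big),\qquad Y_0=W_0^\top W_0.$$

Every run satisfies

$$0\preceq W_T^\top W_T=Y_0-2\int_0^TM(f_t)\,dt\tag{2}$$

by Lemma 1. A positive eigenvalue of $M(f)$ means that the strong clients would gain by shrinking the input in some direction. Holding $f$ then spends the finite budget $Y_0$ at a constant rate.

Pricing this budget by a matrix $Z\succeq0$ leads to

$$\Psi(Z)=\inf_{f\in\mathcal F}\big\{\mathcal E(f)+\langle Z,M(f)\rangle\big\},\qquad \mathcal V(T)=\sup_{Z\succeq0}\Big\{\Psi(Z)-\frac{\langle Z,Y_0\rangle}{2T}\Big\}.$$

### 3.3 Convergence Analysis

Each of the following assumptions is used only where it is named.

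**Assumption 1.** The distribution $\pi_S$ has a positive density that is $C^1$ in $x$. The score $\chi_Z=-\operatorname{div}_x(\pi_SZx)/\pi_S$ satisfies $\ell_f\chi_Z\in L^1(\pi_S)$ for all $f\in\mathcal F$ and $Z\succeq0$.

**Assumption 2.** The scores belong to $L^2(\pi_S)$. Some $f^*\in\mathcal F$ has $\mathcal E(f^*)=0$, and for some $\beta>0$ we have $\mathbb E_{\pi_S}(\ell_f-\ell_{f^*})^2\le\beta\,\mathcal E(f)$ for all $f\in\mathcal F$.

The last inequality is the usual Bernstein condition. It holds, for example, for cross-entropy with bounded logits when $f^*$ gives the true class probabilities under $\pi$.

Our main result follows. All proofs are in the Appendix.

**Theorem 1.** *Let $T>0$.*

*(a) Every run satisfies $\bar{\mathcal E}_T\ge\mathcal V(T)$.*

*(b) If $Y_0\succ0$ and $\mathcal F$ contains a constant predictor, then the infimum of $\bar{\mathcal E}_T$ over runs started at $W_0$ equals $\mathcal V(T)$.*

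*(c) Under Assumption 1,*

$$\Psi(Z)=\mathcal R\big(\pi-\operatorname{div}_x(\pi_SZx)\big)-\mathcal R(\pi),\qquad\text{where }\ \mathcal R(\rho)=\inf_{f\in\mathcal F}\int\ell_f\,d\rho.$$

**Corollary 1.** *Under Assumptions 1 and 2, $\mathcal V(T)=0$ if and only if $2TM(f^*)\preceq Y_0$. In particular, if $Y_0\succ0$ and $M(f^*)$ has a positive eigenvalue, then $\mathcal V(T)$ is positive exactly when $T$ exceeds*

$$T^*=\frac1{2\lambda_{\max}\big(Y_0^{-1/2}M(f^*)Y_0^{-1/2}\big)}.$$

**Remark 1.** The value $\mathcal V(T)$ is nondecreasing in $T$ and tends to $\sup_{Z\succeq0}\Psi(Z)$. For a given class $\mathcal F$, the network enters only through $Y_0/T$. A wider first layer or a larger initialization postpones the floor without lowering it.

**Remark 2.** Weight decay on $W$ turns the equality in (2) into $\preceq$, so part (a) still holds. The lower bounds in Theorems 1 and 2 also cover ReLU networks when the inputs have a density. They require only that backpropagation return $\nabla_x\ell_f$ at almost every input, which it does [17].

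## 4 What Weak Clients Can Teach

Sections 4.1–4.3 use the loss $|f(x)-y|^2$, square-integrable labels, and a common input density $\mu$. Norms and inner products of functions are those of $L^2(\mu)$.

### 4.1 Heterogeneous Clients

Let $f_i(x)=\mathbb E_{\pi_i}[y\mid x]$. Write $f^*$ for the average of all the $f_i$, $f_S$ for their average over the strong clients, and $\Delta=f^*-f_S$. The strong clients' own optimum $f_S$ has excess risk $\|\Delta\|^2$. We assume that each $f_i$ lies in $\mathcal F$, in one of two settings.

- **(G)** The density $\mu$ is standard Gaussian, and $\mathcal F$ consists of all $C^1$ maps with polynomially bounded derivative.
- **(B)** The density $\mu$ is positive and $C^1$, with $\mathbb E[|x|^2(1+|\nabla\log\mu|^2)]<\infty$. The class $\mathcal F$ consists of all $C^1$ maps with bounded derivative and $|f|\le B$, for a fixed $B$.

Fix $\Theta\in\mathbb R^{k\times d}$ with orthonormal rows, and consider clients of the form

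$$f_i(x)=\varphi\big((\Theta+\delta N_i)x\big)+\delta\psi_i(x),\qquad N_i\Theta^\top=0.\tag{3}$$

The maps $\varphi,\psi_i$ are fixed and $C^1$, with derivatives as in the chosen setting. The matrices $N_i$ tilt the feature subspace, and the $\psi_i$ describe any other heterogeneity. As $\delta\to0$, the ratio $\Delta/\delta$ converges in $L^2(\mu)$ to a limit $\Delta_0$. The space of feature errors is

$$\mathcal T=\{x\mapsto D\varphi(\Theta x)Nx:\ N\Theta^\top=0\},$$

and $P_{\mathcal T}$ denotes the orthogonal projection onto it.

**Theorem 2.** *(a) In setting (G), for arbitrary clients,*

$$\mathcal V(T)=\sup_{Z\succeq0,\ \operatorname{tr}Z<1}\Big\{\|\Delta\|^2-\mathbb E\,\frac{|\Delta(x)-Df_S(x)Zx|^2}{1-\operatorname{tr}Z+x^\top Zx}-\frac{\langle Z,Y_0\rangle}{2T}\Big\}.$$

*(b) In either setting, let the clients satisfy (3). Suppose $\delta\to0$ and $\|Y_0\|/(\delta T)\to0$. Then, uniformly over all runs,*

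$$\bar{\mathcal E}_T\ge\delta^2\|P_{\mathcal T}\Delta_0\|^2-o(\delta^2).$$

*In particular, if all $\psi_i=0$, then $\bar{\mathcal E}_T\ge\|\Delta\|^2-o(\delta^2)$.*

**Remark 3.** The last bound is sharp, since the stationary predictor $f_S$ attains it. Under pure feature heterogeneity, the best long-run use of the weak clients is therefore no better, to leading order, than discarding them. Averaging over a uniformly random set of $s$ strong clients gives

$$\mathbb E\,\bar{\mathcal E}_T\ge\frac{m-s}{m-1}\cdot\frac{\bar\sigma^2}{s}-o(\delta^2),\qquad\bar\sigma^2=\frac1m\sum_i\|f_i-f^*\|^2.$$

This is a lower-bound counterpart, in excess risk, of the $1/s$ term in [1].

**Remark 4.** Other kinds of heterogeneity can be corrected forever. If $\Delta$ is orthogonal to the finitely many functions $x_a\partial_bf^*$, then $M(f^*)=0$ and $\mathcal V\equiv0$. This supports the motivation in [1] that clients should agree on their input-side representations.

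### 4.2 Identical Clients with Finite Strong-Client Data

Now let every client draw

$$x\sim\mathcal N(0,I_d),\qquad y=f^*(x)+\nu\xi,\qquad f^*(x)=\varphi(\Theta x)\in\mathbb R,$$

where $\xi$ is an independent standard Gaussian and $\mathbb E[\nabla\varphi(\Theta x)\nabla\varphi(\Theta x)^\top]\succ0$. The strong clients hold $n$ samples in total, and $\pi_S$ is their empirical distribution. The weak clients have unlimited data, so $\pi$ is the population distribution.

Let $\mathcal F$ consist of the $C^{d+2}$ functions whose partial derivatives of orders $0,\dots,d+2$ are bounded by a fixed $B$. Assume $f^*\in\mathcal F$.

**Theorem 3.** *Suppose $n\to\infty$ and $\sqrt n\,\|Y_0\|/T\to0$. Every sequence of runs, even one that depends on the sample and on $f^*$, satisfies*

$$\liminf_{n\to\infty}\ n\,\mathbb E\,\bar{\mathcal E}_T\ \ge\ \nu^2k(d-k).$$

**Remark 5.** A $k$-dimensional subspace of $\mathbb R^d$ has $k(d-k)$ parameters. The bound is the classical asymptotic risk of fitting those parameters by least squares from the strong samples alone. Some restriction on $\mathcal F$ is necessary here. Otherwise the output side could flatten the predictor in tiny neighborhoods of the strong samples, which would make $M(f)=0$.

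### 4.3 The Lifetime of the Weak Clients' Contribution

In setting (G), consider the two-layer network

$$f(x)=\sum_{j=1}^ha_j(w_j^\top x)^q,$$

where $q\ge1$ is an integer. Start from $a=0$ and independent uniform unit vectors $w_j$. In the EmbracingFL flow, $a$ follows the negative gradient of the global risk and $W$ follows (1).

**Theorem 4.** *There are constants $c_0,C_0,\kappa>0$, depending only on $d$ and $q$, with the following property. Let $f^*\ne f_S$ be homogeneous polynomials of degree $q$, with $\|f^*\|\le1$. The flow exists for all time. With probability at least $1-C_0/h$, for every $t\le t_1:=c_0h/\|\Delta\|$,*

$$\|f_t-f^*\|\le e^{-2\kappa ht}+\frac{C_0\|\Delta\|}{h^2},\qquad\|W_t^\top W_t\|\le4h.$$

**Remark 6.** Take clients (3) with $\varphi$ a homogeneous polynomial of degree $q$, $\psi_i=0$ and $\Delta_0\ne0$. After a short transient and until time $t_1$, the excess risk is $O(\|\Delta\|^2/h^4)$. Now apply Theorem 2(b) to the run restarted at $t_1$. As $\delta\to0$ and $T/t_1\to\infty$, the average excess risk on $[t_1,t_1+T]$ is at least $(1-o(1))\|\Delta\|^2$. The weak clients' contribution is thus first learned and then lost, on the time scale $h/\|\Delta\|$.

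### 4.4 Stochastic Gradients and Local Steps

The lower bound also applies to the discrete algorithm, for a general loss. Let $f_\theta\in\mathcal F$ be a network as in Section 3.1 that is $C^1$ in its parameters $\theta$. In round $t$, each strong client starts at $\theta_t$ and takes $\tau$ SGD steps of size $\eta$ on fresh samples. The server averages their first layers. It sets the remaining parameters by any rule that does not see future samples.

**Theorem 5.** *Suppose each strong client's distribution satisfies Assumption 1, with scores of $L^2(\pi_i)$ norm at most $J_Z$. Suppose also that $\mathbb E_{\pi_i}|\nabla_\theta\ell_{f_\theta}|^2\le\Gamma^2$ on a convex set containing all iterates. Then, for every $Z\succeq0$,*

$$\frac1R\sum_{t=0}^{R-1}\mathbb E\,\mathcal E(f_{\theta_t})\ge\Psi(Z)-\frac{\langle Z,Y_0\rangle}{2\eta\tau R}-\frac{\eta\Gamma^2}2\big(\|Z\|+(\tau-1)J_Z\big).$$

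For fixed $\tau$ and $\Gamma$ and $\eta\asymp R^{-1/2}$, both correction terms vanish as $R\to\infty$. The floor $\sup_{Z\succeq0}\Psi(Z)$ therefore remains a lower bound.

## 5 Conclusion

We determined the best time-averaged risk that any output side can achieve while only the strong clients train a dense first layer. Weak clients can bring the model to the all-client optimum, but their corrections to the input features have a finite lifetime. The experiments in [1] and a nonzero asymptotic bias are therefore compatible.

The results do not cover convolutional first layers, batch normalization or adaptive optimizers, so they do not directly apply to the architectures tested in [1]. They also concern sustained training, and they do not exclude a good model at a selected stopping time. In particular, they suggest freezing the input side before its budget runs out.

## Appendix

### A.1 Theoretical Analysis Preliminary

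**Notations** – We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For symmetric $Z$,

$$\langle Z,M(f)\rangle=\mathbb E_{\pi_S}[\nabla_x\ell_f^\top Zx].$$

The function $\Psi$ is concave and $\Psi(0)=0$, so $\mathcal V(T)\ge0$. Put $q_Z=-\operatorname{div}(\mu Zx)/\mu$. For standard Gaussian inputs, $q_Z=x^\top Zx-\operatorname{tr}Z$.

**Duality** – We use the following case of Lagrange duality [18]. Let $\mathcal K$ be a convex set of pairs $(M,e)$, with $M$ symmetric and $e\ge0$. If some pair has $M\prec C$, then

$$\inf\{e:(M,e)\in\mathcal K,\ M\preceq C\}=\sup_{Z\succeq0}\ \inf_{(M,e)\in\mathcal K}\{e+\langle Z,M-C\rangle\}.\tag{4}$$

**Feature Tests** – For $N\Theta^\top=0$ and $\alpha\in(0,1]$, define

$$Z_{N,\alpha}=(\alpha\Theta+N/\alpha)^\top(\alpha\Theta+N/\alpha)\succeq0.$$

Since $\Theta\Theta^\top=I$,

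$$\Theta Z_{N,\alpha}=N+\alpha^2\Theta.\tag{5}$$

Positive semidefinite tests can therefore approximate every feature error, with either sign.

### A.2 Proof of Main Theorem and Lemmas

**Proof of Theorem 1.** (a) For $Z\succeq0$, the definition of $\Psi$ gives $\mathcal E(f_t)\ge\Psi(Z)-\langle Z,M(f_t)\rangle$. By Lemma 1,

$$\frac1T\int_0^T\langle Z,M(f_t)\rangle\,dt\le\frac{\langle Z,Y_0\rangle}{2T}.$$

Average over time and take the supremum over $Z$.

(b) Apply (4) to the convex hull of $\{(M(f),\mathcal E(f)):f\in\mathcal F\}$, with $C=Y_0/(2T)$. A constant predictor has $M=0\prec C$, and the right side of (4) equals $\mathcal V(T)$.

Fix $\varepsilon>0$. Take a nearly optimal feasible point and mix in a small weight of the constant predictor. This gives finitely many predictors $f^{(j)}$ and convex weights $\lambda_j$ such that

$$\sum_j\lambda_j\mathcal E(f^{(j)})\le\mathcal V(T)+\varepsilon,\qquad\bar M:=\sum_j\lambda_jM(f^{(j)})\prec\frac{Y_0}{2T}.$$

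Divide $[0,T]$ into $L$ equal periods. In each period, set $f_t=f^{(j)}$ on a subinterval of relative length $\lambda_j$. Define

$$Y(t)=Y_0-2\int_0^tM(f_r)\,dr.$$

This matrix is uniformly within $O(1/L)$ of $Y_0-2t\bar M$, which is positive definite throughout $[0,T]$. Hence $Y(t)\succ0$ on $[0,T]$ for large $L$.

Let $W_t$ solve the linear equation

$$\dot W_t=-W_tY(t)^{-1}G(f_t)$$

from $W_0$. Both $W_t^\top W_t$ and $Y(t)$ solve

$$\dot X=-XY^{-1}G(f_t)-G(f_t)^\top Y^{-1}X,\qquad X(0)=Y_0,$$

so they are equal. Set $g_t(u)=f_t(Y(t)^{-1}W_t^\top u)$. Then $g_t(W_tx)=f_t(x)$, and

$$\nabla_u\ell(g_t(u),y)\big|_{u=W_tx}=W_tY(t)^{-1}\nabla_x\ell_{f_t}(x,y).$$

Thus (1) holds. This run has $\bar{\mathcal E}_T\le\mathcal V(T)+\varepsilon$.

(c) Lemma 2 gives $\langle Z,M(f)\rangle=\mathbb E_{\pi_S}[\ell_f\chi_Z]$. Substitute this into the definition of $\Psi$. ∎

**Proof of Corollary 1.** Suppose $2TM(f^*)\preceq Y_0$. Then

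$$\Psi(Z)\le\langle Z,M(f^*)\rangle\le\frac{\langle Z,Y_0\rangle}{2T}$$

for every $Z\succeq0$, so $\mathcal V(T)=0$.

Otherwise, some $Z\succeq0$ has $\lambda:=\langle Z,M(f^*)-Y_0/(2T)\rangle>0$. Put $J=\|\chi_Z\|_{L^2(\pi_S)}$. Lemma 2, Cauchy–Schwarz and Assumption 2 give

$$|\langle Z,M(f)-M(f^*)\rangle|\le J\sqrt{\beta\,\mathcal E(f)}.$$

Testing with $aZ$ for $a>0$ yields

$$\mathcal V(T)\ge a\lambda+\inf_{e\ge0}\big(e-aJ\sqrt{\beta e}\big)=a\lambda-a^2\beta J^2/4.$$

This is positive for small $a$. ∎

**Lemma 1** (budget). *Every run satisfies (2).*

*Proof.* The chain rule gives $\nabla_x\ell_{f_t}=W_t^\top\nabla_u\ell(g_t(u),y)|_{u=W_tx}$. Multiplying (1) by $W_t^\top$ therefore gives $W_t^\top\dot W_t=-G(f_t)$. Add the transpose and integrate. ∎

**Lemma 2** (integration by parts). *Let $\rho(x,y)$ be a density that is $C^1$ in $x$, and let $u(x,y)$ be locally Lipschitz in $x$. If $u\rho$, $|x||\nabla_xu|\rho$ and $u\operatorname{div}_x(\rho Zx)$ are integrable, then*

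$$\int(\nabla_xu^\top Zx)\,\rho=-\int u\operatorname{div}_x(\rho Zx).$$

*Proof.* Let $b$ be a smooth cutoff that equals one on the unit ball and has compact support. The identity holds with $u$ replaced by $u\,b(x/r)$. The term containing the derivative of the cutoff is at most a constant times $\int_{|x|\ge r}|u|\rho$, which tends to zero as $r\to\infty$. The other terms converge by dominated convergence. ∎

### A.3 Other Lemmas and Proofs

**Proof of Theorem 2.** Write $e=f-f_S$ and $A_Z=Df_S\,Zx$. By Lemma 2,

$$\langle Z,M(f)\rangle=2\mathbb E[e^\top Df\,Zx]=\mathbb E[q_Z|e|^2]+2\langle e,A_Z\rangle.$$

Since $\mathcal E(f)=\|e-\Delta\|^2$,

$$\mathcal E(f)+\langle Z,M(f)\rangle=\|\Delta\|^2+\mathbb E[(1+q_Z)|e|^2]-2\langle e,\Delta-A_Z\rangle.\tag{6}$$

(a) Suppose $\operatorname{tr}Z<1$. Then $1+q_Z\ge1-\operatorname{tr}Z>0$, and the pointwise minimizer in (6) is $e=(\Delta-A_Z)/(1+q_Z)$. Smooth compactly supported functions are admissible choices of $e$, and they are dense in $L^2((1+q_Z)\mu)$. Therefore

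$$\Psi(Z)=\|\Delta\|^2-\mathbb E\frac{|\Delta-A_Z|^2}{1+q_Z}.$$

If $\operatorname{tr}Z>1$, then $1+q_Z<0$ near the origin, and large multiples of a bump there give $\Psi(Z)=-\infty$. The boundary $\operatorname{tr}Z=1$ does not change the supremum, because concavity gives $\Psi(aZ)\ge a\Psi(Z)$ for $0<a<1$.

(b) Dominated convergence in (3) gives

$$\Delta_0=D\varphi(\Theta x)(\bar N-\bar N_S)x+\bar\psi-\bar\psi_S,$$

where bars denote averages over all clients or over the strong clients. It also gives $Df_S\,Zx\to D\varphi(\Theta x)\Theta Zx$ in $L^2(\mu)$ for each fixed $Z$.

Choose $N$ with $N\Theta^\top=0$ and $P_{\mathcal T}\Delta_0=D\varphi(\Theta x)Nx$. Fix $\alpha,\gamma\in(0,1)$ and let $Z=Z_{N,\alpha}$. We claim that, uniformly in $f\in\mathcal F$,

$$\delta\,\mathbb E[q_Z|e|^2]\ge-\gamma\|e\|^2-o(\delta^2).\tag{7}$$

In setting (G), this follows from $q_Z\ge-\operatorname{tr}Z$. In setting (B), we have $|e|\le2B$ and $q_Z\in L^2(\mu)$. The region where $\delta|q_Z|\le\gamma$ contributes at least $-\gamma\|e\|^2$. The contribution of its complement has absolute value at most

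$$\frac{4B^2\delta^2}{\gamma}\,\mathbb E\big[q_Z^2\,\mathbf 1\{|q_Z|>\gamma/\delta\}\big]=o(\delta^2).$$

This proves (7).

Apply (6) with $\delta Z$, insert (7), and minimize over all $e\in L^2(\mu)$. We obtain

$$\Psi(\delta Z)\ge\|\Delta\|^2-\frac{\|\Delta-\delta A_Z\|^2}{1-\gamma}-o(\delta^2).$$

The term $\langle\delta Z,Y_0\rangle/(2T)$ is $o(\delta^2)$ by hypothesis. Using (5),

$$\liminf\frac{\mathcal V(T)}{\delta^2}\ge\|\Delta_0\|^2-\frac{\|\Delta_0-P_{\mathcal T}\Delta_0-\alpha^2D\varphi(\Theta x)\Theta x\|^2}{1-\gamma}.$$

As $\alpha,\gamma\to0$, the right side tends to $\|P_{\mathcal T}\Delta_0\|^2$. Theorem 1(a) transfers the bound to every run. If all $\psi_i=0$, then $\Delta_0\in\mathcal T$, which gives the last assertion. ∎

**Proof of Theorem 3.** Write $\mathbb E_n$ for the sample average and $\mathbb G(A)=\sqrt n\,\mathbb E_n[\xi A(x)]$. Put $e=f-f^*$ and $A_Z=\nabla f^{*\top}Zx$. We have

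$$\tfrac12\nabla_x\ell_f=(e-\nu\xi)\nabla f=-\nu\xi\nabla f^*+(e\nabla f-\nu\xi\nabla e).$$

Separate the last term into its population mean and its fluctuation. Lemma 2 gives

$$\langle Z,M(f)\rangle=-\frac{2\nu}{\sqrt n}\mathbb G(A_Z)+\mathbb E[q_Ze^2]+2\langle e,A_Z\rangle+r_n(f,Z),$$

where

$$r_n(f,Z)=2(\mathbb E_n-\mathbb E)\big[(e\nabla f-\nu\xi\nabla e)^\top Zx\big].$$

Let $\omega$ and $R_n$ be as in Lemma 3, and put $\bar\omega=\sup\omega$. Considering separately $\|e\|\le n^{-1/4}$ and $\|e\|>n^{-1/4}$ gives

$$\omega(\|e\|)\le\omega(n^{-1/4})+\bar\omega\sqrt n\,\|e\|^2.$$

Hence, simultaneously for all $f\in\mathcal F$ and $Z\succeq0$,

$$\begin{aligned}n\big[\mathcal E(f)+\langle Z/\sqrt n,M(f)\rangle\big]\ge{}&\Big(1-\frac{\operatorname{tr}Z+\bar\omega\|Z\|R_n}{\sqrt n}\Big)n\|e\|^2-2\sqrt n\,\|e\|\|A_Z\|\\&-2\nu\,\mathbb G(A_Z)-\|Z\|R_n\,\omega(n^{-1/4}).\end{aligned}$$

Minimize over the scalar $\sqrt n\|e\|$. For any sample-dependent $Z$ with $\|Z\|=O_P(1)$, this yields

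$$n\Psi(Z/\sqrt n)\ge-\|A_Z\|^2-2\nu\,\mathbb G(A_Z)-o_P(1).\tag{8}$$

When $N\Theta^\top=0$, the vectors $Nx$ and $\Theta x$ are independent. Thus

$$\|\nabla\varphi(\Theta x)^\top Nx\|^2=\operatorname{tr}\big(NN^\top\,\mathbb E[\nabla\varphi\nabla\varphi^\top]\big).$$

The parametrization of $\mathcal T$ by $N$ is therefore injective, and $\dim\mathcal T=k(d-k)$.

Let $(v_l)$ be an orthonormal basis of $\mathcal T$, and set $\zeta_l=\mathbb G(v_l)$. By the central limit theorem, $\zeta$ converges in distribution to a standard Gaussian vector. Choose $N=O_P(1)$ such that

$$\nabla\varphi(\Theta x)^\top Nx=-\nu\sum_l\zeta_lv_l(x),$$

and take $Z=Z_{N,\alpha}$ for a fixed $\alpha$. By (5), $A_Z=-\nu\sum_l\zeta_lv_l+\alpha^2A_I$. The function $A_I$ depends only on $\Theta x$, so it is orthogonal to $\mathcal T$. The budget term satisfies $n\langle Z/\sqrt n,Y_0\rangle/(2T)=o_P(1)$. Hence (8) gives

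$$n\mathcal V(T)\ge\nu^2|\zeta|^2-\alpha^4\|A_I\|^2-2\nu\alpha^2\,\mathbb G(A_I)-o_P(1).$$

Here $\mathbb G(A_I)=O_P(1)$, and $\alpha$ is arbitrarily small. Thus, for every $\varepsilon>0$, we have $n\mathcal V(T)\ge\nu^2|\zeta|^2-\varepsilon$ with probability tending to one.

Theorem 1(a) holds for each sample, and $\bar{\mathcal E}_T\ge0$. For every $K>0$ it follows that

$$\liminf n\,\mathbb E\bar{\mathcal E}_T\ge\mathbb E\min\{\nu^2X,K\}-\varepsilon,$$

where $X$ is chi-squared with $k(d-k)$ degrees of freedom. Let $K\to\infty$ and $\varepsilon\to0$. ∎

**Lemma 3** (sampling remainder). *There are a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ and random variables $R_n=O_P(1)$ such that, for all $f\in\mathcal F$ and all $Z$,*

$$|r_n(f,Z)|\le n^{-1/2}\|Z\|\,R_n\,\omega(\|f-f^*\|).$$

*Proof.* Let $H$ be the Sobolev Hilbert space $H^d(\mathbb R^d)$. Since $d>d/2$, point evaluation $\mathrm{ev}_x$ is bounded on $H$, with norm independent of $x$. Put $b(x)=(1+|x|^2)^{-d}$. This function and all its derivatives are square integrable.

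Let $\omega(\varepsilon)$ be the supremum of $\|bu\|_H$ over $u\in\{e\,\partial_if,\ \partial_ie\}$, all coordinates $i$, and all $f\in\mathcal F$ with $\|e\|\le\varepsilon$. The derivative bounds defining $\mathcal F$ show that $\omega$ is bounded. If $\|e\|\to0$ along a sequence, Arzelà–Ascoli shows that $e$ and its derivatives through order $d+1$ tend to zero locally uniformly. Dominated convergence then gives $\|bu\|_H\to0$. Thus $\omega(0+)=0$.

The remainder $r_n$ is a sum of $2d^2$ terms of the form $2Z_{ij}(\mathbb E_n-\mathbb E)[uv]$, where $u$ is as above and $v$ is $x_j$ or $-\nu\xi x_j$. Each term equals $2Z_{ij}\Lambda(bu)$, with

$$\Lambda=(\mathbb E_n-\mathbb E)\big[v\,\mathrm{ev}_x/b(x)\big]\in H^*.$$

This is a centered average of independent, identically distributed Hilbert-space elements with finite second moment. Hence $\mathbb E\|\Lambda\|^2=O(1/n)$. The functionals $\Lambda$ do not depend on $f$ or $Z$, so we may take $R_n=2\sqrt n\sum\|\Lambda\|$. ∎

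**Proof of Theorem 4.** Work in the finite-dimensional space of homogeneous polynomials of degree $q$, with the inner product of $L^2(\mu)$. Write $\phi_w(x)=(w^\top x)^q$ and $r=f-f^*$. Let $D\phi_w$ be the derivative in $w$, with adjoint $D\phi_w^\dagger$. The flow is

$$\dot a_j=-2\langle r,\phi_{w_j}\rangle,\qquad\dot w_j=-2a_jD\phi_{w_j}^\dagger(r+\Delta).$$

Homogeneity gives

$$\frac d{dt}|a|^2=4\langle f^*-f,f\rangle\le\|f^*\|^2,\qquad\frac d{dt}\|W\|_F^2=4q\langle f_S-f,f\rangle\le q\|f_S\|^2.$$

The solution therefore exists for all time. The residual obeys

$$\dot r=-2hK_tr-2H_t(r+\Delta),$$

where

$$K_t=\frac1h\sum_j\phi_{w_j}\otimes\phi_{w_j},\qquad H_t=\sum_ja_j^2D\phi_{w_j}D\phi_{w_j}^\dagger\succeq0.$$

Powers of linear forms span the polynomial space, so $\mathbb EK_0\succeq3\kappa I$ for some $\kappa>0$. By Chebyshev's inequality, $K_0\succeq2\kappa I$ with probability $1-O(1/h)$. Condition on this event.

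Let $L$ bound $\|\phi_w\|$ and $\|D\phi_w\|$ on $|w|\le2$. Choose $\rho\le1$, depending only on $d$ and $q$, so that $K_t\succeq\kappa I$ whenever every $w_j$ has moved by at most $\rho$. Set

$$A=3L/\kappa,\qquad c_0=\min\{1/(2A^2L^2),\ \rho/(4AL)\}.$$

Consider times $t\le t_1$ up to the first moment when some $|a_j|$ reaches $A/h$ or some $|w_j-w_j(0)|$ reaches $\rho$. On this interval $\|H_t\|\le A^2L^2/h$. Since $H_t\succeq0$ and $\|r_0\|\le1$, Grönwall's inequality gives

$$\|r_t\|\le e^{-2\kappa ht}+\frac{A^2L^2\|\Delta\|}{\kappa h^2},\qquad\int_0^t\|r_u\|\,du\le\frac1{\kappa h}.$$

Consequently, for sufficiently large $h$,

$$|a_j(t)|\le\frac{2L}{\kappa h}<\frac Ah,\qquad|w_j(t)-w_j(0)|\le\frac{2AL}h\Big(\frac1{\kappa h}+c_0h\Big)<\rho.$$

Neither threshold is reached by time $t_1$, so these estimates hold on all of $[0,t_1]$. Finally, $\|W_t^\top W_t\|\le\sum_j|w_j|^2\le4h$. Increasing $C_0$ covers the remaining small values of $h$. ∎

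**Proof of Theorem 5.** The function $Q(W)=\langle Z,W^\top W\rangle$ is nonnegative and convex. Define $M_i$ as $M$ with $\pi_i$ in place of $\pi_S$. By the chain rule used in Lemma 1, one local step from $\theta$ satisfies

$$\mathbb E[Q(W')\mid\theta]\le Q(W)-2\eta\langle Z,M_i(f_\theta)\rangle+\eta^2\Gamma^2\|Z\|.$$

Integrating along a parameter segment gives $\|\ell_{f_\theta}-\ell_{f_{\theta_t}}\|_{L^2(\pi_i)}\le\Gamma|\theta-\theta_t|$. Lemma 2 and Cauchy–Schwarz then give

$$|\langle Z,M_i(f_\theta)-M_i(f_{\theta_t})\rangle|\le J_Z\Gamma\,|\theta-\theta_t|.$$

After $j$ local steps, $\mathbb E|\theta-\theta_t|\le j\eta\Gamma$. Sum over $j=0,\dots,\tau-1$, average over the strong clients, and use convexity of $Q$ at aggregation. This yields

$$\mathbb EQ(W_{t+1})\le\mathbb EQ(W_t)-2\eta\tau\,\mathbb E\langle Z,M(f_{\theta_t})\rangle+\eta^2\tau\Gamma^2\big(\|Z\|+(\tau-1)J_Z\big).$$

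Sum over the $R$ rounds and use $Q(W_R)\ge0$. The claim follows from $\mathcal E(f)\ge\Psi(Z)-\langle Z,M(f)\rangle$. ∎
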